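# Unbiased estimation of general functionals from uniformly mixing chains with an optimal number of transitions

Claude

*Autonomous unpublished manuscript*

The goal is an unbiased estimator of a general functional $\mathcal T(\pi)$ when $\pi$ is available only through a Markov chain. Wang [1] treats $\mathcal T(\pi)=g(\mathbb E_\pi X)$ by feeding the coupled-chain estimator of Jacob, O'Leary, and Atchadé [3] into the multilevel scheme of Blanchet and Glynn [4]. Wang and Wang [2] add nested expectations and pose the problem for general $\mathcal T$.

We show that the form of $\mathcal T$ does not matter. Suppose that some algorithm estimates $\mathcal T(\pi)$ without bias from at most $n$ i.i.d. samples on average, and that its output has $p$-th moment at most one for some $p>2$. Suppose also that two coupled copies of the chain meet within $L$ steps with probability at least $3/4$, from every pair of states. Given $n$, $p$ and $L$, we construct an unbiased estimator with variance at most one that uses $O_p(nL)$ transitions on average, from any starting point. This order is optimal.

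The usual passage from independent to dependent data is thinning or blocking [6], which costs order $nL\log n$. The logarithm is known to be unnecessary for averages [7], but we know of no earlier result removing it for arbitrary functionals. In fact, $o(nL\log n)$ steps of a trajectory cannot in general be turned into $n$ nearly independent samples (Proposition 2), and our estimator does not try to produce them. One consequence needs no coupling: for **every** testing problem about $\pi$, the sample complexity over chains with mixing time at most $L$ is $L$ times the i.i.d. sample complexity, up to absolute constants.

These results count transitions. The post-processing is explicit and finite, but takes exponential time. We also give a simple conversion that avoids this computation and needs only a known geometric tail bound on the meeting time, at the price of a logarithmic factor.

## Estimator

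Let $P$ be a Markov kernel with stationary distribution $\pi$ on a standard Borel space $\mathcal X$. A *transition* is one call to $P$ or to a coupling of $P$ with itself. The letter $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. None of them is optimized.

We use the construction of [3] in the following form. Let $(X_t)$ and $(Y_t)$ be two copies of a chain with the same initial law, such that $X_t=Y_{t-1}$ for all $t\ge\tau$. Let $\Phi(x)$ be the output of a randomized procedure with input $x$. For a burn-in $b$, set

$$H=\Phi(X_b)+\sum_{t=b+1}^{\tau-1}\big(\Phi(X_t)-\Phi(Y_{t-1})\big), \tag{1}$$

with fresh randomness in each call of $\Phi$.

An *i.i.d. algorithm* reads independent samples from $\pi$, stops after $T\ge1$ of them, and returns a real number $Z$. Our target is $\mathcal T(\pi)=\mathbb E_\pi Z$. We may take the algorithm to be deterministic, because an independent uniform variable can be attached to every state without affecting the assumptions below.

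We first define the estimator for a special target, to which the general one will be reduced. Fix an integer $m\ge1$ and a measurable function $F$ of finite multisets in $\mathcal X$, with $|F|\le B$. Let $\eta$ consist of a Poisson$(m)$ number of i.i.d. points from $\pi$, and write

$$\theta=\mathbb EF(\eta),\qquad \sigma^2=\operatorname{Var}F(\eta),\qquad \nabla_xF(S)=F(S+\{x\})-F(S).$$

Let $X_1,\dots,X_N$ be a trajectory of $Q=P^{1000L}$. A *link set* is a subset $\Lambda\subset\{1,\dots,N-1\}$, viewed as a guess of which neighboring observations are dependent. Joining $t$ to $t+1$ for each $t\in\Lambda$ divides $\{1,\dots,N\}$ into intervals, called *blocks*. A block containing $1$ or $N$ is an *end block*, and the others are *interior*. Define

$$U_\Lambda=\sum_S\Big(\frac mN\Big)^{|S|}\Big(\prod_{t\in S}\nabla_{X_t}\Big)F(\emptyset),$$

where $S$ ranges over the sets with at most one index in each interior block and none in an end block.

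If all blocks have length at most $N/m$, then $U_\Lambda$ is the mean of $F$ on a random subsample. This subsample takes at most one point from each interior block, and each such point has probability $m/N$. Longer blocks produce signed weights.

Put $a=288$. Call a nonempty interval $J\subset\{1,\dots,N-1\}$ *heavy* for $\Lambda$ if $|J\cap\Lambda|\ge|J|/2$. Call $\Lambda$ *admissible* if

$$\operatorname{sc}(\Lambda):=\sum_{J\text{ heavy}}a^{|J|}\le N.$$

The empty set is admissible. Now define

$$\hat U_N=\min_{\Lambda\text{ admissible}}\ \max_{\Lambda'\text{ admissible}}U_{\Lambda\cup\Lambda'},\qquad\text{clipped to }[-5mB,\,5mB]. \tag{2}$$

Every guess is compared with every other one, so the correct guess need not be identified. Pairwise comparisons of this kind are familiar in robust statistics; see [8].

Let $N_j=C_0m2^j$, where $C_0$ is the absolute integer constant in Proposition 1 below. Put $\triangle_0=\hat U_{N_0}$ and, for $j\ge1$,

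$$\triangle_j=\hat U_{N_j}(X_1,\dots,X_{N_j})-\tfrac12\Big(\hat U_{N_{j-1}}(X_1,\dots,X_{N_{j-1}})+\hat U_{N_{j-1}}(X_{N_{j-1}+1},\dots,X_{N_j})\Big).$$

This is the antithetic difference of [4], with $\hat U$ in place of a function of the sample mean. Let $H_j$ be (1) for the kernel $Q$ and burn-in $N_j$, where $\Phi(x)$ is $\triangle_j$ computed on a fresh trajectory from $x$. Following [9], draw a level $G$ with $\mathbb P(G=j)=q_j\propto2^{-5j/4}$, $j\ge0$, and return

$$\hat Z_F=H_G/q_G .$$

The results use the following conditions.

- **Assumption 1 (mixing):** $\sup_x\|P^L(x,\cdot)-\pi\|_{\rm TV}\le1/4$.
- **Assumption 2 (coupling):** We can simulate a Markovian coupling of $P$ in which the copies stay together after meeting. From every pair of states, they meet within $L$ steps with probability at least $3/4$.
- **Assumption 3 (i.i.d. algorithm):** $\mathbb E_\pi T\le n$ and $\mathbb E_\pi|Z|^p\le1$, where $p>2$.

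Assumption 2 implies Assumption 1. Neither requires reversibility, densities, or a warm start. Assumption 3 concerns only the behavior of the algorithm on exact samples from $\pi$. On other inputs it may return anything or fail to stop.

After rescaling, Assumption 3 covers bounded statistics and Bernoulli factories with finite mean cost. It also covers the estimators of [4, 5] for functions of means, quantiles and optimal values, whenever these have finite mean cost and a moment of order above two.

### Theorem 1

Fix an i.i.d. algorithm, integers $n,L\ge1$, and $p>2$. There is an estimator $\hat Z$, whose definition depends only on these data, with the following property. Under **Assumptions 2 and 3**, from every starting point,

$$\mathbb E\hat Z=\mathbb E_\pi Z,\qquad \operatorname{Var}\hat Z\le1,\qquad \mathbb E(\text{number of transitions})\le C_p\,nL.$$

### Theorem 2

Let $h:\mathcal X^n\to[-1,1]$ be measurable and let $N\ge2C_0n$. There is a statistic $\hat h$ of the first $2000NL$ steps of one trajectory, depending only on $h,N,L$, such that under **Assumption 1**, from every starting point,

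$$\mathbb E\big(\hat h-\mathbb E_{\pi^n}h\big)^2\le C\,\frac nN\big(\operatorname{Var}_{\pi^n}h+n^{-8}\big).$$

### Theorem 3

In Theorem 1, replace Assumption 2 by the following condition. For the chosen initial law, $X_t$ converges to $\pi$ in total variation, and we can simulate coupled $P$-chains as in (1) with $\mathbb P(\tau>t)\le2^{1-t/L}$ for all $t$.

Then, under **Assumption 3**, there is an unbiased estimator of $\mathbb E_\pi Z$ with variance at most one. On average it uses at most $C_pnL\log(2nL)$ transitions and starts at most $C_p$ runs of the i.i.d. algorithm.

Theorems 1 and 2 rest on the next statement, which says that $\hat U_N$ behaves like a smooth function of an average.

### Proposition 1

Under Assumption 1, let $(X_t)$ be a stationary trajectory of $Q$. There is a function $\psi$, not depending on $N$, such that $\pi\psi=0$ and, for all $N\ge C_0m$,

$$\Big\|\frac1N\sum_{t=1}^N\psi(X_t)\Big\|_2\le C\sigma\Big(\frac mN\Big)^{1/2},$$

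$$\Big\|\hat U_N-\theta-\frac1N\sum_{t=1}^N\psi(X_t)\Big\|_2\le C\sigma\Big(\frac mN\Big)^{3/4}+CBN^{-4}.$$

We derive the theorems first and prove the proposition afterwards.

***Proof of Theorem 1:***

**Step 1: the initial bias.** Suppose that in (1) we have $|\Phi|\le M$, $\mathbb E\tau^2<\infty$, and $X_t\to\pi$ in total variation. Let $\phi(x)=\mathbb E\Phi(x)$. By dominated convergence and telescoping,

$$\mathbb EH=\mathbb E\phi(X_b)+\sum_{t>b}\mathbb E\big[\phi(X_t)-\phi(Y_{t-1})\big]=\pi\phi .$$

The same identity for $\Phi^2$ gives $\mathbb E\Phi(X_b)^2\le\mathbb E_\pi\Phi^2+M^2\mathbb E(\tau-b)_+$. The sum in (1) is at most $2M(\tau-b)_+$ in absolute value. Hence

$$\mathbb EH=\mathbb E_\pi\Phi,\qquad \mathbb EH^2\le2\,\mathbb E_\pi\Phi^2+10M^2\,\mathbb E(\tau-b)_+^2. \tag{3}$$

The procedure $\Phi$ is called at most $1+2(\tau-b)_+$ times.

**Step 2: the estimator $\hat Z_F$.** Put $s=\|F(\eta)\|_2+Bm^{-4}$. For $j\ge1$, the constant and linear terms of Proposition 1 cancel in $\triangle_j$. So on a stationary trajectory,

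$$\mathbb E_\pi\triangle_j^2\le Cs^22^{-3j/2}.$$

The two bounds of Proposition 1 give the same estimate for $j=0$. The two halves of a stationary trajectory have the same law, so

$$\sum_{j\le J}\mathbb E_\pi\triangle_j=\mathbb E_\pi\hat U_{N_J}\longrightarrow\theta .$$

Under Assumption 2, the coupled $Q$-chains satisfy $\mathbb P(\tau>t)\le4^{1-t}$. Since $|\triangle_j|\le10mB$, (3) gives

$$\mathbb EH_j=\mathbb E_\pi\triangle_j,\qquad \mathbb EH_j^2\le Cs^22^{-3j/2}+Cm^2B^24^{-N_j}\le Cs^22^{-3j/2}.$$

In particular $\sum_j\mathbb E|H_j|<\infty$. Also, $H_j$ uses at most $CN_jL$ transitions on average. Therefore

$$\mathbb E\hat Z_F=\sum_j\mathbb EH_j=\theta,\qquad \mathbb E\hat Z_F^2=\sum_j\frac{\mathbb EH_j^2}{q_j}\le Cs^2,$$

and the expected number of transitions is at most $CL\sum_jq_jN_j\le CmL$.

**Step 3: a fixed sample size.** Let $h:\mathcal X^k\to[-M,M]$. Take $m=2k$ and $\kappa=\mathbb P(|\eta|\ge k)$. Markov's inequality for $2^{-|\eta|}$ gives $1-\kappa\le\frac12(2/e)^k$.

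Set $F(S)=0$ if $|S|<k$. Otherwise, let $F(S)$ be $\kappa^{-1}$ times the average of $h$ over all ordered selections of $k$ points of $S$ without replacement. Then $|F|\le2M$, $\theta=\mathbb E_{\pi^k}h$, and $\mathbb EF(\eta)^2\le\kappa^{-1}\mathbb E_{\pi^k}h^2$. In particular,

$$\sigma^2\le2\operatorname{Var}_{\pi^k}h+M^2(2/e)^k. \tag{4}$$

By Step 2, $\mathbb E_{\pi^k}h$ has an unbiased estimator with

$$\text{second moment}\le C\big(\mathbb E_{\pi^k}h^2+M^2k^{-8}\big),\qquad \mathbb E(\text{transitions})\le CkL. \tag{5}$$

**Step 4: a random sample size.** Choose $\beta<1$ with $\beta(1-1/p)>1/2$, and define

$$Z_j=Z\,I\big(T\le n2^{\beta j},\ |Z|\le2^j\big),\qquad T_j=\min\big(T,\lfloor n2^{\beta j}\rfloor\big).$$

Computing $Z_j$ takes $T_j$ samples. Assumption 3 gives $\mathbb P(Z_j\ne Z)\le2\cdot2^{-\beta j}$. By Hölder's inequality,

$$\mathbb E|Z-Z_j|\le2\cdot2^{-\beta(1-1/p)j},\qquad \|Z-Z_j\|_2\le2\cdot2^{-\beta(1/2-1/p)j}.$$

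Let $A_j$ be the average of $Z_j$ over $2^j$ independent runs, replaced by zero if the sum of their lengths $T_j$ exceeds $3n2^j$. The variables $T_j/(n2^{\beta j})$ lie in $[0,1]$, and their means over the runs add up to at most $u_j=2^{(1-\beta)j}$. So the replacement has probability at most $e^{(e-1)u_j-3u_j}\le e^{-u_j}$.

Put $h_0=A_0$ and $h_j=A_j-\frac12(A'_{j-1}+A''_{j-1})$, where the last two terms use the two halves of the same $2^j$ runs. The evaluation of each term can be stopped when it would exceed its budget. Thus $h_j$ reads at most $n_j=6n2^j$ samples.

Supplying these samples from a single list, in the order in which they are first requested, does not change the law of $h_j$. So $h_j$ is a function on $\mathcal X^{n_j}$ with $|h_j|\le2^{j+1}$, and

$$\sum_{j\le J}\mathbb Eh_j=\mathbb EA_J\longrightarrow\mathbb E_\pi Z.$$

For $j\ge1$,

$$\|h_j\|_2\le|\mathbb E(Z_j-Z_{j-1})|+2^{-j/2}\|Z_j-Z_{j-1}\|_2+C2^je^{-u_{j-1}/2}\le C_p2^{-(1/2+\delta)j}, \tag{6}$$

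where $\delta=\min\{\beta(1-1/p)-1/2,\ \beta(1/2-1/p)\}\in(0,1/2)$.

By (5), $\mathbb Eh_j$ has an unbiased estimator with second moment at most $C_p2^{-(1+2\delta)j}$ and expected cost at most $Cn2^jL$. Choose $j$ with probability proportional to $2^{-(1+\delta)j}$, run this estimator, and divide by that probability. As in Step 2, the result has mean $\mathbb E_\pi Z$, second moment at most $C_p$, and expected cost at most $C_pnL$. Averaging $\lceil C_p\rceil$ independent copies gives $\hat Z$. ∎

***Proof of Theorem 2:***

Take $F$ from Step 3 with $k=n$. Discard $N$ steps of $Q$, compute $\hat U_N$ on the next $N$, and clip the result to $[-1,1]$. For a stationary start, Proposition 1 bounds the mean squared error by $C\sigma^2n/N+CN^{-8}$. By (4), this has the required form. After the burn-in, any other start is within $2^{-N}$ of stationarity in total variation, which adds at most $4\cdot2^{-N}$. ∎

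***Proof of Theorem 3:***

Apply (1) with $\Phi=h_j$ to the product of $n_j$ independent coupled pairs. Its meeting time satisfies $\mathbb P(\tau>t)\le2n_j2^{-t/L}$, so

$$\mathbb E(\tau-b)_+^2\le Cn_jL^22^{-b/L}.$$

Take $b=\lceil L\log_2(n_jL^216^j)\rceil$. By (3) and (6), we obtain an unbiased estimator of $\mathbb Eh_j$ with second moment at most $C_p2^{-(1+2\delta)j}$. On average it uses at most $Cn_jL(j+\log(2nL))$ transitions and $C2^j$ runs of the algorithm. Now randomize over $j$ and average as in Step 4. ∎

***Proof of Proposition 1:***

**Step 1: hidden regenerations.** Uniform mixing implies a minorization condition, as in [10]. We include a short proof. Assumption 1 and submultiplicativity give $\|P^{500L}(x,\cdot)-\pi\|_{\rm TV}\le\epsilon/2$, where $\epsilon=2^{-499}$.

Let $v(x,y)\in[0,1]$ be a jointly measurable density of $P^{500L}(x,\cdot)\wedge\pi$ with respect to $\pi$. Then $\int v(x,y)\pi(dy)\ge1-\epsilon/2$. Using $v_1v_2\ge v_1+v_2-1$,

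$$Q(x,dx')\ge\int v(x,y)v(y,x')\pi(dy)\,\pi(dx')\ge\Big(\int v(y,x')\pi(dy)-\frac\epsilon2\Big)_+\pi(dx').$$

The right side does not depend on $x$ and has mass at least $1-\epsilon$. Hence $Q=(1-\epsilon)\nu+\epsilon R$ for a probability measure $\nu$ and a Markov kernel $R$.

Use the splitting construction [11]. Independently at each step, the chain follows $R$ with probability $\epsilon$, and otherwise restarts from $\nu$. Let $\Lambda^*$ be the set of $t<N$ at which the step from $t$ to $t+1$ follows $R$. The estimator does not observe $\Lambda^*$.

Continue the chain forever. The restarts divide it into an initial piece and i.i.d. tours $i=1,2,\dots$. Let tour $i$ have length $\ell_i$ and occupation measure $\mu_i$, the sum of $\delta_{X_t}$ over the tour. From $\pi=(1-\epsilon)\nu+\epsilon\pi R$ we get

$$\mathbb E\mu_i=\sum_{k\ge0}\epsilon^k\nu R^k=\frac{\pi}{1-\epsilon}.$$

Thus $\xi_i=\mu_i-\ell_i\pi$ has mean zero.

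Since $\epsilon^k\pi R^k\le\pi$, Jensen's inequality gives $\|\epsilon^kR^ku\|\le\epsilon^{k/2}\|u\|$ in $L^2(\pi)$. Expanding the square and using the Markov property,

$$\mathbb E\mu_i(u)^2\le\frac2{1-\epsilon}\sum_{k\ge0}\pi\big(|u|\,\epsilon^kR^k|u|\big)\le4\|u\|^2.$$

Taking $u=1$ gives $\mathbb E\ell_i^2\le4$, and so $\mathbb E\xi_i(u)^2\le16\|u\|^2$.

Below, products of measures are tensor products. They are integrated only against symmetric functions, so we treat them as commutative. Write $\xi_A=\prod_{i\in A}\xi_i$, and define $\mu_A$ in the same way. Applying the last two bounds to one independent tour at a time gives, for $f\in L^2(\pi^k)$ and $r+|A|=k$,

$$\|\langle f,\pi^r\mu_A\rangle\|_2\le2^{|A|}\|f\|,\qquad \|\langle f,\pi^r\xi_A\rangle\|_2\le4^{|A|}\|f\|. \tag{7}$$

**Step 2: the true link set is usually admissible.** An interval of length $d$ is heavy for $\Lambda^*$ with probability at most $(2\sqrt\epsilon)^d\le(3a)^{-20d}$. Thus $\mathbb E\operatorname{sc}(\Lambda^*)\le N/2$.

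Sort the intervals of length $d$ by their left endpoint modulo $d$. The number of heavy ones is then a sum of $d$ sums, each of at most $N$ independent indicators. The Marcinkiewicz–Zygmund inequality gives

$$\|\operatorname{sc}(\Lambda^*)-\mathbb E\operatorname{sc}(\Lambda^*)\|_{20}\le C\sqrt N\sum_{d\ge1}d\,a^d(3a)^{-d}\le C\sqrt N.$$

Therefore

$$\mathbb P(\Lambda^*\text{ is not admissible})\le CN^{-10}. \tag{8}$$

Let $\Lambda$ and $\Lambda'$ be admissible. If a block $c$ of $\Lambda\cup\Lambda'$ has $|c|\ge2$, its $|c|-1$ links form an interval that is heavy for $\Lambda$ or for $\Lambda'$. Hence the blocks of the union satisfy

$$\sum_ca^{|c|}\le3aN. \tag{9}$$

Let $\mathcal G$ be the random family of link sets that contain $\Lambda^*$ and satisfy (9). Their blocks have length at most $\lambda=\lfloor\log_a(3aN)\rfloor$. A maximum over an empty $\mathcal G$ is taken to be zero.

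If $\Lambda^*$ is admissible, the min–max in (2) is at most $\max_{\Lambda'}U_{\Lambda^*\cup\Lambda'}$ and at least $\min_\Lambda U_{\Lambda\cup\Lambda^*}$. So it lies between the smallest and the largest $U_\Lambda$ with $\Lambda\in\mathcal G$. It remains to expand $U_\Lambda$ uniformly over $\mathcal G$.

**Step 3: expansion around $\pi$.** Define the symmetric functions

$$f_k(x_1,\dots,x_k)=\mathbb E\,\nabla_{x_1}\cdots\nabla_{x_k}F(\eta),\qquad |f_k|\le2^kB,$$

with $f_0=\theta$. The Fock space isometry for Poisson processes [12, Theorem 1.1] states that

$$\sigma^2=\sum_{k\ge1}\frac{m^k}{k!}\|f_k\|^2_{L^2(\pi^k)}.$$

In particular,

$$\|f_k\|\le\sigma\,(k/m)^{k/2}\qquad(k\ge1). \tag{10}$$

For a bounded function $F'$ of multisets, its mean under the Poisson process of intensity $y\pi$ is $e^{-y}\sum_jy^j\,\mathbb E_{\pi^j}F'/j!$. This is entire in $y$, and each derivative replaces $F'$ by $\int\nabla_xF'\,\pi(dx)$. Expanding at $y=m$ and evaluating at $y=0$ gives the pointwise identity

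$$\nabla_{x_1}\cdots\nabla_{x_j}F(\emptyset)=\sum_{r\ge0}\frac{(-m)^r}{r!}\langle f_{j+r},\delta_{x_1}\cdots\delta_{x_j}\pi^r\rangle .$$

Write $\mu_c=\sum_{t\in c}\delta_{X_t}$ for a block $c$. Substitution into the definition of $U_\Lambda$ gives the absolutely convergent series

$$U_\Lambda=\sum_{k\ge0}\Big(\frac mN\Big)^k\langle f_k,[\Gamma_\Lambda]_k\rangle,\qquad \Gamma_\Lambda=e^{-N\pi}\prod_{c\text{ interior}}(1+\mu_c). \tag{11}$$

Here $\Gamma_\Lambda$ is a formal power series in measures, and $[\,\cdot\,]_k$ is its part of degree $k$.

**Step 4: a uniform bound in each degree.** We claim that for all $k\ge1$ and all bounded symmetric $f$ on $\mathcal X^k$,

$$\Big\|\max_{\Lambda\in\mathcal G}\big|\langle f,[\Gamma_\Lambda]_k\rangle\big|\Big\|_2\le\Big(\frac{C_1N}k\Big)^{k/2}\|f\|, \tag{12}$$

where $C_1$ is absolute. Note that every interior block of a set $\Lambda\in\mathcal G$ is a union of consecutive complete tours, with indices at most $N$.

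*The case $k>N/4$.* The product in (11) is a sum of distinct monomials $\mu_A$ with $A\subset\{1,\dots,N\}$. Bound it by the sum of the absolute contributions of all such monomials. By (7), the left side of (12) is at most

$$\sum_{j\le k}\frac{(2N)^j}{j!}\frac{N^{k-j}}{(k-j)!}\|f\|=\frac{(3N)^k}{k!}\|f\|\le\Big(\frac{36e^2N}k\Big)^{k/2}\|f\|.$$

*The case $k\le N/4$.* Put $z=\sqrt{k/N}\le1/2$ and fix $\Lambda\in\mathcal G$. We use the following notation.

- For an interior block $c$, $I_c$ is the interval of indices of its tours. Thus $\mu_c=|c|\pi+\sum_{i\in I_c}\xi_i$ and $1\le|I_c|\le|c|$.
- $I_0\subset\{1,\dots,\lambda\}$ indexes the tours before the first interior block.
- $K$ is the index of the last tour in the last interior block.
- $\ell_0\le2\lambda$ is the total length of the end blocks.

If there is no interior block, set $I_0=\emptyset$ and $K=0$. The sets $I_0$ and $I_c$ partition $\{1,\dots,K\}$, and

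$$\Gamma_\Lambda=e^{-\ell_0\pi}\prod_{c\text{ interior}}e^{-|c|\pi}(1+\mu_c).$$

Expanding $1=(1+\xi_i)-\xi_i$ gives, for any finite $I$,

$$1=\sum_{A\subset I}(-1)^{|A|}\xi_A\prod_{i\in I\setminus A}(1+\xi_i),\qquad \sum_{i\in I}\xi_i=-\sum_{A\subset I}(-1)^{|A|}|A|\,\xi_A\prod_{i\in I\setminus A}(1+\xi_i).$$

Consequently,

$$e^{-|c|\pi}(1+\mu_c)=\sum_{A\subset I_c}\sum_{r\ge0}\gamma_c(A,r)\,\pi^r\xi_A\prod_{i\in I_c\setminus A}(1+\xi_i), \tag{13}$$

where the coefficients are determined by

$$\sum_r\gamma_c(A,r)y^r=(-1)^{|A|}\big(1-|A|+|c|y\big)e^{-|c|y}.$$

The factor $e^{-\ell_0\pi}$ has the same expansion over $I_0$, with $\gamma_0(A,r)=(-1)^{|A|}(-\ell_0)^r/r!$.

The essential point is that merging tours has no first-order effect. For an interior block,

$$\gamma_c(\emptyset,0)=1,\qquad \gamma_c(A,r)=0\ \text{ if }|A|+r=1,\qquad \sum_{A,r}\gamma_c(A,r)^2\le72^{|c|}. \tag{14}$$

The last bound holds because $\sum_r|\gamma_c(A,r)|\le2|c|e^{|c|}\le6^{|c|}$, and there are at most $2^{|c|}$ sets $A$.

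We now multiply out (13), indexing the terms by a set that does not depend on $\Lambda$ or on the data. A *pattern* $\omega$ consists of:

- a pair $(A_0,r_0)$ with $A_0\subset\{1,\dots,\lambda\}$ and $r_0\ge0$;
- a collection of distinct nonempty intervals $I\subset\{1,\dots,N\}$, each carrying a pair $(A_I,r_I)$ with $A_I\subset I$, $r_I\ge0$ and $|A_I|+r_I\ge2$.

The sets $A_0$ and $A_I$ are required to be pairwise disjoint. Let $A$ be their union, let $r=r_0+\sum_Ir_I$, and put

$$d(\omega)=|A|+r,\qquad w(\omega)=\prod_I4^{|I|}.$$

Only patterns with $d(\omega)\le k$ are needed. For these, define

$$W_\omega=\max_{0\le K'\le N}\Big|\Big\langle f,\ \pi^r\xi_A\Big[\prod_{i\le K',\,i\notin A}(1+\xi_i)\Big]_{k-d(\omega)}\Big\rangle\Big|.$$

Given the tours in $A$, the expression inside the absolute value is a martingale in $K'$. At $K'=N$ it is a sum of at most $\binom N{k-d(\omega)}$ orthogonal terms. Also $\binom Nj\le z^{-2j}(1+z^2)^N\le z^{-2j}e^k$. Doob's inequality and (7) therefore give

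$$\mathbb EW_\omega^2\le4(16e)^kz^{-2k+2d(\omega)}\|f\|^2. \tag{15}$$

Each nonzero term in the expansion of $\Gamma_\Lambda$ determines a different pattern. To obtain it, record the pair chosen for $I_0$, and record $I_c$ with its pair whenever that pair is not $(\emptyset,0)$. Let $\gamma_\Lambda(\omega)$ be the product of the corresponding coefficients, or zero if $\omega$ does not arise. By the Cauchy–Schwarz inequality,

$$\langle f,[\Gamma_\Lambda]_k\rangle^2\le\Big(\sum_\omega\gamma_\Lambda(\omega)^2w(\omega)z^{d(\omega)}\Big)\Big(\sum_\omega\frac{W_\omega^2}{w(\omega)z^{d(\omega)}}\Big). \tag{16}$$

By (14), (9) and $4\cdot72=a$, the first factor is at most

$$(1+z)^\lambda\Big(\sum_r\frac{\ell_0^{2r}z^r}{(r!)^2}\Big)\prod_c\big(1+z^2a^{|c|}\big)\le\exp\big(5\lambda\sqrt z+3aNz^2\big)\le e^{Ck}.$$

Here we used $\lambda\le CN^{1/4}$ and $Nz^2=k$. This bound is deterministic and holds for every $\Lambda\in\mathcal G$.

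The second factor in (16) does not depend on $\Lambda$. By (15), its mean is at most $4(16e)^kz^{-2k}\|f\|^2$ times

$$\sum_\omega\frac{z^{d(\omega)}}{w(\omega)}\le2(1+z)^\lambda\prod_I\big(1+2z^22^{-|I|}\big)\le2e^{\lambda z+2Nz^2}\le e^{Ck}.$$

Indeed, for each $A_I$ the sum of $z^{|A_I|+r_I}$ over the allowed $r_I$ is at most $2z^2$, and there are at most $N$ intervals of each length. Since $z^{-2k}=(N/k)^k$, this proves (12).

**Step 5: summing the degrees.** Choose an integer $C_0\ge\max(4C_1,2)$ and let $N\ge C_0m$. By (10) and (12), the terms of (11) with $k\ge2$, maximized over $\mathcal G$, have total $L^2$ norm at most

$$\sigma\sum_{k\ge2}(C_1m/N)^{k/2}\le C\sigma m/N.$$

The term $k=0$ is $\theta$. With $\psi=m(f_1-\pi f_1)$, the term $k=1$ is

$$\frac1N\sum_{t=1}^N\psi(X_t)-\frac mN\sum_{t\text{ in an end block}}f_1(X_t).$$

For every $\Lambda\in\mathcal G$, the end blocks lie among the first and last $\lambda$ indices. So the last term, maximized over $\mathcal G$, has $L^2$ norm at most

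$$2\lambda\frac mN\|f_1\|\le\frac{2\lambda\sigma\sqrt m}N\le C\sigma\Big(\frac mN\Big)^{3/4}.$$

We have $|\theta+N^{-1}\sum_t\psi(X_t)|\le5mB$, so the clipping in (2) can only reduce the error. By Step 2, the bounds just obtained apply to $\hat U_N$ whenever $\Lambda^*$ is admissible. By (8), the remaining event contributes at most $CmBN^{-5}\le CBN^{-4}$ in $L^2$. This proves the second inequality of the proposition.

Finally, $\|\psi\|^2\le m\sigma^2$ by (10), and $Q^k\psi$ equals $\epsilon^kR^k\psi$ plus a constant. Hence $|\pi(\psi\,Q^k\psi)|\le\epsilon^{k/2}m\sigma^2$. Summing these covariances proves the first inequality. ∎

## Complexity and lower bounds

The factor $L$ is needed for every problem. Consider the lazy chain that, with probability $\alpha=1-4^{-1/L}\le2/L$, moves to a fresh sample from $\pi$, and otherwise stays where it is. Moving two copies together satisfies Assumption 2. From a fixed start, any procedure that uses $M$ transitions of this chain on average can be simulated exactly with at most $2M/L$ i.i.d. samples on average.

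This shows that the order $nL$ in Theorem 1 is optimal. Take Bernoulli samples, $T=n$, and $Z=\sin(\sqrt n(\bar X_n-\frac12))$. By the central limit theorem, the means of $Z$ at the parameters $\frac12$ and $\frac12+n^{-1/2}$ differ by at least a constant for large $n$. The two laws of an unbiased estimator with variance at most one then have Kullback–Leibler divergence bounded away from zero. Each sample contributes $O(1/n)$ to this divergence, so Wald's identity forces $M/L\ge n/C$.

For testing, the upper and lower bounds match problem by problem.

### Corollary 1

Let $\mathcal P_0$ and $\mathcal P_1$ be nonempty families of distributions on $\mathcal X$. Let $n_*$ be the least number of i.i.d. samples with which they can be tested with both error probabilities at most $1/3$. Let $M_*$ be the least number of steps of one trajectory with which this can be done for all starting points and all chains satisfying Assumption 1 with $\pi\in\mathcal P_0\cup\mathcal P_1$. Then

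$$n_*L/120\le M_*\le Cn_*L.$$

***Proof:***

For the upper bound, let $h$ be the rejection probability of the i.i.d. test as a function of the sample. Apply Theorem 2 with $N$ a large constant multiple of $n_*$, and compare $\hat h$ with $1/2$. Chebyshev's inequality bounds the errors.

For the lower bound, run the trajectory test on three independent simulations of the lazy chain and take the majority. Abort if this would need more than $120M_*/L$ samples. The error is at most $7/27+1/20<1/3$. ∎

The last result shows that Theorem 2 cannot be obtained by converting the trajectory into a nearly independent sample, even if many attempts are allowed.

### Proposition 2

Let $n$ exceed a sufficiently large absolute constant, and let $M\le nL\log_2(n)/10$. Consider any randomized rule that observes $M$ consecutive states of a stationary chain on $[0,1]$ and outputs a list of at most $e^{\sqrt n/4}$ points of $[0,1]^n$. There are a chain satisfying Assumption 1 and a set $E$ with $\pi^n(E)\ge0.99$ such that the list meets $E$ with probability at most $0.01$.

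***Proof:***

Fill a $K\times K$ array with independent uniform labels from $[0,1]$, and let $\pi$ be uniform on the labels. With probability $\rho=4^{-1/L}$ the chain moves to a uniform cell of its current row, and otherwise to a uniform cell of the array. From a point that is not a label, it draws from $\pi$. Assumption 1 holds because $\rho^L=1/4$. Let $E$ consist of the tuples of labels from $n$ different rows. Then $\pi^n(E)\ge1-n^2/K$.

Except with probability $M^2/K$, the visited cells are distinct. On this event the observations can be coupled to equal an i.i.d. uniform sequence that is independent of the path through the array. We analyze the rule on that sequence. Almost surely it outputs no unobserved label. So a listed tuple can lie in $E$ only if it consists of observations at distinct times $t_1<\dots<t_n$.

At least $(n-1)/2$ of the gaps between these times are at most $2M/(n-1)$. Independently across such gaps, the chain makes only row moves with probability at least $\rho^{2M/(n-1)}\ge n^{-1/2}$. Hence the list meets $E$ with probability at most

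$$\frac{M^2}K+\exp\Big(\frac{\sqrt n}4-\frac{n-1}{2\sqrt n}\Big).$$

This is below $0.01$ for large $n$ and $K$. Averaging over the labels gives a fixed array with the same bound. ∎

We leave open whether Theorem 1 holds at $p=2$, and whether the logarithm in Theorem 3 can be removed without uniform mixing.
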